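\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Coded Data Rebalancing with Vanishing Imbalance:\\ The Optimal Amortized Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A replicated database must be rebalanced whenever a storage node leaves or joins. For nodes on a bus link and replication factor $r$, Krishnan, Lalitha and Natarajan showed that restoring exact balance after one removal and one addition costs $1+\frac{1}{r-1}$ times the storage of a node. Coding thus saves less than half of the total traffic, however large $r$ is. We show that this barrier disappears under a vanishing amount of imbalance, and we find the limit that replaces it. We require $r$ uncoded copies of every bit after every operation, but only ask that none of the $K$ nodes store more than $1+\eps$ times its fair share. If removals and additions alternate, $\eps\to0$ and $\eps K\to\infty$, then the optimal long-run load per removal and addition tends to $2/r$, both for adversarial and for uniformly random removals. For large clusters which grow or shrink, with uniformly random removals, evenly spread additions forming a fraction $p$ of the operations, and a suitably large file, the optimal load per operation tends to $\frac pr+\frac1{r-1}\left(1-p-\frac pr\right)^+$ as the imbalance vanishes. Our schemes are explicit and online. The converse allows interactive and nonlinear transmissions, and arbitrary coded data in the spare storage.
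\end{abstract}

\section{Introduction}

Distributed file systems protect data by storing each piece on several nodes, and they spread the pieces evenly so that no node is overloaded. The set of nodes keeps changing. A departure destroys replicas, and an arrival brings in an empty node. The traffic that repairs the replicas and evens out the storage is known as \emph{data rebalancing}, and a system pays for it throughout its life.

Krishnan, Lalitha and Natarajan \cite{KLN} posed rebalancing as an information theoretic problem on a shared bus link. They require that after each change every bit has exactly $r$ copies and all nodes store exactly the same amount. In units of the storage of one node, they proved that the least traffic is $\frac1{r-1}$ for a removal and $1$ for an addition. Their optimal rebalancing load is the sum
\begin{equation}\label{eq:KLN}
1+\frac{1}{r-1},
\end{equation}
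to be compared with $2$ for uncoded transmissions. The first term appears to be beyond the reach of coding, since an empty node has no side information. It is also present in the later work on the problem \cite{SK,VCKK}.

However, \eqref{eq:KLN} is very sensitive to the requirement of exact balance. Suppose that one of $K$ nodes is kept empty, that the contents of a removed node are copied to it, and that the next arrival becomes the new empty node. This uses no coding and raises the storage of a node only by the factor $\frac K{K-1}$. Yet its load for a removal and an addition is $\frac{K}{K-1}$, which is below \eqref{eq:KLN}. Practical systems tolerate skew up to a threshold, as is noted in \cite{KLN}. We therefore ask what rebalancing costs when a very small imbalance is tolerated, and whether coding still helps.

We answer this question in the limit of vanishing imbalance, with no relaxation of the replication requirement. In a large cluster where removals and additions alternate, the optimal long-run load is
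\[
\frac{2}{r}.
\]
Hence the \emph{total} load, and not only the part due to removals, is inversely proportional to $r$. We also find the limit for every mixture of evenly spread additions and uniformly random removals. Finally, we give a scheme which works for every sequence of operations, with load at most $\frac1r$ per addition and about $\frac2r$ per removal.

Two ideas underlie the schemes. New nodes are filled in groups, so that one uncoded broadcast creates all $r$ copies of a bit. The bits used for this are, as far as possible, bits that have just lost a copy, so that they need no separate repair. The converse shows that no further sharing between filling and repair is possible. It cannot be proved one operation at a time, because the spare storage may be far larger than a node and can be used to move work between operations. We prove it over a window of many operations.

Section \ref{sec:model} describes the model. Section \ref{sec:results} states the results, and gives an example and the relation to earlier work. The schemes are in Section \ref{sec:ach} and the converse is in Section \ref{sec:conv}.

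\section{System Model}\label{sec:model}

The file $W$ consists of $N$ independent uniform bits. Storage nodes are joined by a noiseless bus, so a bit sent by one node is heard by all nodes present. We fix a replication factor $r\ge2$ and assume that at least $r$ nodes are always present. We write $x^+=\max(x,0)$.

\begin{definition}[$(r,\eps)$-balanced database]
In a database on $K$ nodes, node $i$ stores a set $C_i$ of bits of $W$, and possibly a further string $E_i$ which is an arbitrary function of $W$. The database is \underline{$(r,\eps)$-balanced} if (i) every bit of $W$ lies in at least $r$ of the sets $C_i$, and (ii) every node stores at most $(1+\eps)rN/K$ bits in all.
\end{definition}

The nodes $i$ whose set $C_i$ contains a given bit are its \emph{holders}. For $\eps=0$ we recover the $r$-balanced databases of \cite{KLN}. The strings $E_i$ and the surplus copies only strengthen the converse. Our schemes store exactly $r$ copies of every bit and nothing else.

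\begin{remark}
The deviations of the nodes from the fair share $rN/K$ sum in absolute value to at most $2\eps rN$. Thus, for small $\eps$, almost all nodes store almost exactly their share, but a few may be empty. Some such freedom is needed for any gain on additions, since a node that must be filled on arrival has to receive its whole share at that time.
\end{remark}

\subsection{Node Removal and Addition}

The system starts from an $(r,\eps)$-balanced database of our choice on $K_0=K$ nodes. Operation $t=1,2,\dots$ either adds an empty node or removes a node together with its contents, and leaves $K_t$ nodes. The sequence of types of the operations is called the \emph{pattern}. The identity of a removed node is not known in advance. Under \emph{random removals} it is uniform among the nodes present, independently of the past.

\begin{definition}[Rebalancing scheme]
After each operation the nodes broadcast a finite sequence of bits. Each bit is a function of the storage of its sender and of the bits broadcast since the operation. Every node then replaces its storage by a function of its storage and of these bits. The result must be an $(r,\eps)$-balanced database on the $K_t$ nodes. The functions, the senders, the lengths and the placement may depend on the pattern and on the nodes removed so far, but not on the value of $W$.
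\end{definition}

Our schemes are \emph{online}, that is, they do not use the future of the pattern. Our lower bounds concern expectations, so they extend to schemes with shared randomness by conditioning on it.

\subsection{The Rebalancing Load}

If $\ell_t$ bits are broadcast after operation $t$, its \emph{load} is
\[
L_t\triangleq\frac{\ell_t}{rN/\max(K_{t-1},K_t)}.
\]
This agrees with the normalization in \cite{KLN} for both types of operation.

\begin{definition}[Amortized load]
Let removals and additions alternate forever, beginning with a removal. The optimal worst-case and average loads \underline{per pair of operations} are
\[
L^*_{wc}(r,K,\eps)\triangleq\inf\,\limsup_{n\to\infty}\,\max\frac1n\sum_{t=1}^{2n}L_t,\qquad
L^*_{av}(r,K,\eps)\triangleq\inf\,\limsup_{n\to\infty}\,\E\,\frac1n\sum_{t=1}^{2n}L_t .
\]
The maximum is over the choices of removed nodes, the expectation is over random removals, and the infima are over file sizes, initial databases and schemes. For a pattern $\sigma$ of finite length $n$, the optimal average load \underline{per operation} is $L^*_\sigma(r,K,\eps)\triangleq\inf\E\frac1n\sum_{t=1}^nL_t$.
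\end{definition}

The next definition describes a cluster that passes through periods of growth, shrinkage or steady turnover.

\begin{definition}[Regular pattern]
Let $0<c<1$ and $\Delta\ge0$. A finite pattern is \underline{$(c,\Delta)$-regular} if $K_t\ge cK$ for all $t$, and the pattern is a concatenation of phases with the following properties. The length $n_i$ of phase $i$ is at least $c$ times the number of nodes at its start. There is a number $p_i\in[0,1]$ such that, for every $m$, any $m$ consecutive operations of phase $i$ include between $p_im-\Delta$ and $p_im+\Delta$ additions.
\end{definition}

\section{Coded Data Rebalancing with Vanishing Imbalance}\label{sec:results}

Our main result determines the counterpart of \eqref{eq:KLN}.

\begin{theorem}\label{thm:main}
Let $2\le r\le h<K$ be integers and let $\eps\ge\frac h{K-h}$. Then
\[
\frac2r-32\,\eps^{1/4}\;\le\; L^*_{av}(r,K,\eps)\;\le\; L^*_{wc}(r,K,\eps)\;\le\;\frac K{K-h}\left(\frac2r+\frac{r-2}{r(h-r+1)}\right).
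\]
The upper bound is achievable whenever $N$ is a multiple of $(K-h)\,r(r-1)\,h!$. In particular, for fixed $r$, both optimal loads tend to $2/r$ if $\eps\to0$ and $\eps K\to\infty$.
\end{theorem}

The last statement follows by taking $h=\lfloor\min(\eps K/2,\sqrt K)\rfloor$. For other patterns, the cost of $a$ additions mixed with $d$ removals is governed by
\begin{equation}\label{eq:phi}
\varphi(a,d)\triangleq\frac ar+\frac1{r-1}\Big(d-\frac ar\Big)^+=\max\left\{\frac ar,\ \frac{r-2}{r-1}\cdot\frac ar+\frac d{r-1}\right\}.
\end{equation}

\begin{theorem}\label{thm:mix}
Fix $r\ge2$, $0<c<1$, $\Delta\ge0$ and $0<\eps\le1$. For a $(c,\Delta)$-regular pattern $\sigma$ of length $n$, let $\Phi(\sigma)=\sum_i\frac{n_i}n\,\varphi(p_i,1-p_i)$. Under random removals,
\[
\Phi(\sigma)-\Big(15+\frac1c\Big)\eps^{1/4}-o(1)\;\le\; L^*_\sigma(r,K,\eps)\;\le\;(1+\eps)\,\Phi(\sigma)+o(1)
\]
as $K\to\infty$, uniformly in $\sigma$. The upper bound is achieved by an online scheme which does not know the phases, for a file size depending on $r,K,\eps$ and $n$.
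\end{theorem}

With no assumption on the order of the operations or on the removed nodes, we have the following guarantee.

\begin{theorem}\label{thm:all}
Let $h\ge r\ge2$ be integers and let $\eps>0$ be rational. For every $K$ and $n$ there are a file size and an online scheme with the following property. On every sequence of $n$ operations with $K_t\ge h(1+1/\eps)$ for all $t\ge0$, each addition has load at most $1/r$, and the loads of the removals average at most $(1+\eps)\big(\frac2r+\frac{r-2}{r(h-r+1)}\big)$.
\end{theorem}

We note some consequences and limits of these results.
\begin{itemize}
\item \emph{\underline{A coding gain on the total load:}} Without coding, the limit in Theorem \ref{thm:main} would be $1$ (Remark \ref{rem:uncoded}). The coding gain is therefore exactly $r/2$, whereas it is below $2$ under exact balance. The gain is visible at moderate sizes. For $K=1000$ and $h=25$ the imbalance is below $2.6\%$. The load is then below $0.70$ for $r=3$ and below $0.44$ for $r=5$, against $1.5$ and $1.25$ in \eqref{eq:KLN}.

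\item \emph{\underline{The two costs do not add:}} We have $\varphi(0,1)=\frac1{r-1}$, so the removal load of \cite{KLN} survives a small imbalance. The addition load falls from $1$ to $\varphi(1,0)=\frac1r$. The cost $\varphi(1,1)=\frac2r$ is strictly less than the sum of these two. When there are at least $r$ additions per removal, random removals cost nothing extra in the limit.

\item \emph{\underline{Structural invariance and file size:}} The scheme of Theorem \ref{thm:main} stays within one family of databases and runs forever on a fixed file. For fixed $r$ and $h$ its file size is linear in $K$. At all times, all but at most $2h$ nodes store exactly the same amount.

\item \emph{\underline{What remains open:}} We do not determine the optimal load at a fixed $\eps>0$, or the exact worst-case load for patterns other than the alternating one. For the latter, note that $(a+2d)/r\le2\varphi(a,d)$. Thus on regular patterns the scheme of Theorem \ref{thm:all} is within a factor $2$ of optimal in the limit.
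\end{itemize}

\begin{example}
We show the basic step of the scheme of Theorem \ref{thm:main} for $r=3$. Let nodes $1,2,3,4$ of a large system share four subfiles of $3$ bits, each stored at the nodes in its subscript:
\[
W_{123},\qquad W_{124}=(a_0,a_1,a_2),\qquad W_{134}=(b_0,b_1,b_3),\qquad W_{234}=(c_0,c_2,c_3).
\]
Each of these nodes stores $9$ bits. Suppose that node $4$ is removed.

{\bf Filling new nodes:} The bits $a_0,b_0,c_0$ are broadcast uncoded. Each is stored by three members of a group of nodes that is being filled, and is deleted from nodes $1,2,3$. These $3$ transmissions put $9$ bits, the storage of one node, into that group.

{\bf Coded repair:} Nodes $1$, $2$ and $3$ broadcast $a_1\oplus b_1$, $a_2\oplus c_2$ and $b_3\oplus c_3$, respectively. Each of them now knows all six bits involved and appends them to $W_{123}$.

Every bit again has three copies, and nodes $1,2,3$ again store $9$ bits each. The work of one removal and one addition has been done with $6$ transmitted bits, which is $2/3$ of the storage of a node.
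\end{example}

\subsection{Related work}

After \cite{KLN}, coded rebalancing was studied for random placements in \cite{SK}, and for cyclic placements with a small file size in \cite{VCKK}. These works rebalance fully after each single removal or addition. They do not improve on \eqref{eq:KLN}, which is, to our knowledge, the best load obtained so far in this line of work.

Within a group of nodes we use the symmetric placement of coded caching \cite{MN} and the exchange protocol of \cite{JCM,LMYA}. The use of these for repair is due to \cite{KLN}, and the case $\theta=0$ of Lemma \ref{lem:repair} is essentially the removal scheme given there. Treating nodes that arrive together as a sub-cluster is familiar from data placement \cite{HM}. Postponing work in order to batch it is familiar from lazy repair \cite{TR,KSS}. Lazy repair lets the redundancy fall for a while, whereas we restore every copy at once and postpone only the filling of new nodes.

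The converse of \cite{LMYA} was adapted to rebalancing in \cite{KLN} and extended to general data exchange in \cite{KNL}. The general bound charges $j/(i+j-1)$ for a bit held by $i$ nodes and wanted by $j$ nodes. It charges only $\frac1{r-1}$ for copying the lost bits to an empty node, so by itself it cannot give $2/r$ for $r\ge3$. Our Lemma \ref{lem:exchange} extends the induction of these works to interactive protocols with outside help.

Bounds over many failures are known for coded storage, where the file need only remain recoverable \cite{DGWWR,Luby}. From Luby \cite{Luby} we take the idea that random failures cannot be anticipated, so that only a small part of the traffic in a short period comes from the nodes which fail in that period.

\section{Achievability}\label{sec:ach}

\subsection{A family of distributed databases}

A \emph{cohort} is a set of $q\ge r$ nodes together with a part of the file. This part is divided into equal subfiles $W_T$, one for each $r$-subset $T$ of the cohort, and $W_T$ is stored at the nodes of $T$. All members store the same number $s$ of bits, which we call the \emph{level}. The cohort thus holds $qs/r$ distinct bits. Our databases consist of disjoint cohorts whose parts partition $W$. The other nodes are empty and are called \emph{idle}. An added node is idle at first, and the removal of an idle node needs no repair.

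To \emph{export} a bit, one of its holders broadcasts it and all its holders delete it. To \emph{dissolve} a cohort, we export all its bits and make its nodes idle. Bits exported during an operation are \emph{deposited} during the same operation, by dividing them equally among the subfiles of a cohort. A deposit needs no transmission, because every node has heard the bits.

\begin{lemma}\label{lem:repair}
Let a node be removed from a cohort with $q>r$ nodes and level $s$, and let $0\le\theta\le1$. Provided that the sizes in the proof are integers, the survivors can export $\theta s$ bits and form a cohort holding all the other bits, by broadcasting
\[
\Big(\theta+\frac{1-\theta}{r-1}\Big)s
\]
bits in total. The new level is $\frac{q-r\theta}{q-1}\,s$.
\end{lemma}

\begin{IEEEproof}
Let $v$ be the removed node. It held the subfiles $W_{U\cup\{v\}}$, where $U$ ranges over the $(r-1)$-subsets of the survivors, and their total size is $s$. Export a fraction $\theta$ of each. Split the rest of $W_{U\cup\{v\}}$ into $q-r$ equal parts $W_{U\to j}$, one for each survivor $j\notin U$.

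Let $T$ be an $r$-subset of the survivors. For each $j\in T$, the part $W_{T\setminus j\to j}$ is known to all nodes of $T$ except $j$. The protocol in Appendix \ref{app:exchange} delivers these $r$ parts at a cost of $\frac1{r-1}$ per delivered bit. The nodes of $T$ append them to $W_T$. Every part belongs to exactly one $T$, so the cost is as claimed. All the subfiles $W_T$ grow equally, so the survivors form a cohort. They store $qs-r\theta s$ bits in total, which gives the level.
\end{IEEEproof}

For $\theta=1/r$ the level does not change and the cost is $2s/r$.

\subsection{Alternating Removals and Additions}

We prove the upper bound of Theorem \ref{thm:main}. Let $u=rN/(K-h)$. Since $\eps\ge h/(K-h)$, a node may store $u$ bits whether $K$ or $K-1$ nodes are present. We measure data in \emph{parcels} of $u/r$ bits, so the file amounts to $K-h$ parcels. A cohort will have $q$ nodes and $j$ parcels, where $r\le q\le h$ and $j\le q$. Its level is then $ju/q\le u$. We call it \emph{full} if $j=q$.

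Parcels are deposited one at a time. A parcel goes to a cohort which is not full, if there is one. Otherwise it goes to a new cohort formed from $h$ idle nodes. In that case the number of nodes in the existing cohorts equals the number of parcels in them, which is at most $K-h-1$. As at least $K-1$ nodes are present, $h$ idle nodes are indeed available. The initial database is obtained by depositing the whole file.

An addition causes no transmission. When a node is removed from a cohort with $q$ nodes and $j$ parcels, we proceed as follows.
\begin{enumerate}
\item If $q>r$ and $j=q$, apply Lemma \ref{lem:repair} with $\theta=1/r$ and deposit the exported parcel. The cohort remains full, and the cost is $2u/r$.
\item If $q>r$ and $j<q$, apply Lemma \ref{lem:repair} with $\theta=0$. The cohort has $q-1\ge j$ nodes afterwards, and the cost is at most $u/(r-1)\le2u/r$.
\item If $q=r$, dissolve the cohort and deposit its $j\le r$ parcels. Any survivor holds all of them, and the cost is at most $u$.
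\end{enumerate}
All the sizes used are integer multiples of $u/r$ or of $u\big/\big(r^2(r-1)(q-r)\binom qr\big)$ for some $r<q\le h$. They are integers, because $(q-r)\binom qr$ divides $h!$ and $r^2(r-1)h!$ divides $u$. After every operation each bit has $r$ copies and each level is at most $u$. Moreover, at most one cohort is not full and at most $h$ nodes are idle.

A cohort starts with $h$ nodes and never gains one, so it is dissolved at its $(h-r+1)$-th removal. Hence case 3 occurs at most $n/(h-r+1)$ times in the first $n$ removals, and these removals cost at most
\[
n\,\frac{2u}r+\frac n{h-r+1}\Big(1-\frac2r\Big)u
\]
bits. Dividing by $n$ and by $rN/K=u(K-h)/K$ gives the upper bound of Theorem \ref{thm:main}.

\subsection{Growing and Shrinking Clusters}

We prove the upper bound of Theorem \ref{thm:mix}. By decreasing $\eps$ we may assume that it is rational. Put $h=\lfloor K^{1/2}\rfloor$ and $b=\lfloor K^{1/4}\rfloor$. Throughout, $K$ is large in terms of $r,c,\Delta$ and $\eps$.

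\subsubsection{The scheme}
A counter $D\in\{0,\dots,b\}$, initially $0$, records the additions for which no data has yet been exported. An addition increases $D$ by one if $D<b$. Otherwise it leaves $D$ unchanged and is called an \emph{overflow}. A removal decreases $D$ by $x=\min(D,r)$. Define
\[
Q=K_t-D,\qquad z=\Big(1+\frac\eps2\Big)\frac{rN}Q .
\]
We regard $z$ as the target level. An overflow changes $Q$ to $Q+1$, any other addition leaves $Q$ unchanged, and a removal changes $Q$ to $Q+x-1$. These quantities depend only on the past of the pattern.

One cohort is \emph{open}. It has $h$ nodes and a level below $z$, possibly zero. The other cohorts are \emph{closed}. After each operation, every closed cohort has a size $q\le h$ and a level $s$ with
\begin{equation}\label{eq:good}
q\ge b,\qquad|\ln(s/z)|\le\eps/10 .
\end{equation}
An operation is handled in four steps.
\begin{enumerate}
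\item Update $D$, $Q$ and $z$. At an overflow, every closed cohort exports a fraction $1/Q$ of each subfile, where $Q$ is the new value. This leaves its ratio $s/z$ unchanged.
\item If a node was removed from a closed cohort, apply Lemma \ref{lem:repair} with $\theta=x/r$. If it was removed from the open cohort, copy its contents from the other holders to an idle node, which takes its place.
\item Dissolve every closed cohort that violates \eqref{eq:good}.
\item Deposit the exported bits in the open cohort, up to level $z$. Whenever its level is at least $z$, close it, open a new cohort on $h$ idle nodes, and continue.
\end{enumerate}
The initial database is obtained by opening a cohort and applying step 4 to the whole file. There are finitely many sequences of $n$ operations, and all sizes that occur are rational multiples of $N$. We choose $N$ so that they are integers.

One operation divides $z$ by at most $1+O(1/K)$. So a cohort has $0\le\ln(s/z)\le\eps/30$ when it is closed, and \eqref{eq:good} is maintained. For $\eps\le1$ we have
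\[
1+\frac\eps3\le e^{-\eps/10}\Big(1+\frac\eps2\Big),\qquad e^{\eps/10}\Big(1+\frac\eps2\Big)\le1+\frac{2\eps}3 .
\]
Since $K_t-b\le Q\le K_t$, the second inequality shows that the database is $(r,\eps)$-balanced. The first shows that the closed cohorts, which store at most $rN$ bits, occupy at most $K_t/(1+\eps/3)$ nodes. This leaves at least $\eps K_t/4>2h$ other nodes, so the idle nodes needed in steps 2 and 4 exist.

\subsubsection{Dissolutions are rare}

\begin{lemma}\label{lem:dissolve}
Let $V$ be the sum of the sizes of the cohorts dissolved in step 3. Under random removals, $\E V=o(n)$.
\end{lemma}

\begin{IEEEproof}
Condition on the history up to the closing of a cohort, and follow $\ln(s/z)$ until the cohort is dissolved or the pattern ends. Additions do not change it. Consider a removal just before which there are $M$ nodes, the cohort has $q$ nodes, and $Q=M-D$. The cohort is hit with probability $\pi=q/M$. By Lemma \ref{lem:repair}, the increment of $\ln(s/z)$ is
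\[
\xi=\ln\Big(1+\frac{x-1}Q\Big)+\mathbb I(\text{hit})\,\ln\Big(1-\frac{x-1}{q-1}\Big).
\]
We have $|x-1|\le r$ and $b/M\le1/h\le1/q$. Hence the first term is $\frac{x-1}M+O(\frac1{Mq})$, and the mean of the second is $-\frac{x-1}M+O(\frac1{Mq})$. As $\frac1{Mq}=\frac\pi{q^2}$, there is a constant $C$ depending only on $r$ such that, given the past,
\[
|\E\xi|\le C\pi/q^2,\qquad\E\xi^2\le C\pi/q^2 .
\]
The expected sum of $\pi/q^2$ over the life of the cohort equals the expected sum of $1/q^2$ over its hits. Each size is hit at most once, so this is at most $\sum_{q\ge b}q^{-2}\le2/b$.

Split the sum of the increments into the sum of their conditional means and a martingale. Apply Markov's inequality to the sum of the absolute conditional means, and Doob's maximal inequality to the martingale. The probability that either part ever exceeds $\eps/30$ in absolute value is $O(1/(\eps^2b))=o(1)$. Outside this event the cohort can be dissolved only when it has fewer than $b$ nodes. So its expected contribution to $V$ is at most $b+o(h)\le\eta h$, for some $\eta=o(1)$ which does not depend on the history.

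Let $J$ be the number of cohorts ever closed, including the initial ones. Then $\E V\le\eta h\,\E J$. A node joins a cohort only when idle, and it becomes idle only at the start, on being added, or in a dissolution. Hence $hJ\le K+n+V$. It follows that $\E V\le\frac{\eta}{1-\eta}(K+n)$, which is $o(n)$ because $n\ge cK$.
\end{IEEEproof}

\subsubsection{Rebalancing load}
Dissolutions occur only at removals, and step 2 at most doubles a level. So dissolving $q$ nodes has load at most $2(1+\eps)q/r\le2q$. A removal hits the open cohort with probability at most $h/(cK)$, and the copying then has load at most $2$. By Lemma \ref{lem:dissolve}, these two causes contribute $o(n)$ to the expected total load.

Consider a phase with $a$ additions, $d$ removals and $w$ overflows, and let $y$ be the sum of the values $x$ over its removals. The counter changes by $a-w-y$ during the phase, so
\begin{equation}\label{eq:counter}
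|a-w-y|\le b .
\end{equation}
An overflow exports at most $N/Q$ bits, which is a load of at most $(1+\eps)/r$. By Lemma \ref{lem:repair}, the load of the phase that we have not yet counted is therefore at most
\begin{equation}\label{eq:phasecost}
(1+\eps)\left(\frac{w+y}r+\frac{d-y/r}{r-1}\right).
\end{equation}

We claim that $y\ge\min(a,rd)-2b$. Call a removal \emph{short} if $x<r$. Then $D=0$ after a short removal, and $D=b$ after an overflow. Below, $a'$ and $d'$ count the additions and removals in a stretch of consecutive operations of the phase, and $p$ is the density of the phase.

Suppose that $p\le r(1-p)$. Then every stretch has $a'-rd'\le(r+1)\Delta<b$. So the counter cannot rise from $0$ to $b$ over a stretch without short removals, and hence no short removal of the phase precedes an overflow of the phase. If $w>0$, the stretch from the start of the phase to its last overflow gives $w\le a'-rd'<b$. By \eqref{eq:counter}, $y\ge a-2b$.

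Suppose that $p>r(1-p)$. Then every stretch has $rd'-a'<b$. So the counter cannot fall from $b$ to $0$ over a stretch without overflows, and hence no overflow of the phase precedes a short removal of the phase. From the start of the phase to its last short removal, if there is one, the values $x$ thus sum to at least $a'>rd'-b$. All later removals have $x=r$, so $y\ge rd-b$. This proves the claim.

By the claim and \eqref{eq:counter}, the expression \eqref{eq:phasecost} is at most $(1+\eps)(\varphi(a,d)+2b)$. It follows from \eqref{eq:phi} that any $m$ consecutive operations of a phase of density $p$ satisfy
\begin{equation}\label{eq:lip}
|\varphi(a',d')-m\,\varphi(p,1-p)|\le\Delta .
\end{equation}
There are at most $n/(c^2K)$ phases. Summing over them bounds the expected total load by $(1+\eps)n\Phi(\sigma)+o(n)$, as required.

\subsection{Arbitrary Sequences of Operations}

We prove Theorem \ref{thm:all}. Let $u_t=(1+\eps)rN/K_t$. Exported bits are deposited in any cohorts of level below $u_t$, up to that level. If all cohorts have level $u_t$ and bits remain, we form a new cohort from $h$ idle nodes. These exist, since the cohorts then occupy at most $K_t/(1+\eps)\le K_t-h$ nodes. The initial database is obtained by depositing the whole file, and $N$ is chosen as in the previous subsection.

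After an addition, each cohort exports equally from its subfiles until its level is at most $u_t$. As $u_t=(1-1/K_t)u_{t-1}$, at most $N/K_t$ bits are exported, which is a load of at most $1/r$.

After a removal from a cohort of more than $r$ nodes, we apply Lemma \ref{lem:repair} with $\theta=1/r$. The level is unchanged and the load is at most $2(1+\eps)/r$. After a removal from a cohort of $r$ nodes, we dissolve it, with load at most $1+\eps$. The latter case accounts for at most a fraction $1/(h-r+1)$ of the removals. Theorem \ref{thm:all} follows.

\section{Converse}\label{sec:conv}

We consider a window of operations which is long compared with $\eps K$ and short compared with $K$. The nodes added in the window learn their contents from the bus alone. Given those contents, the older nodes must still repair the other damaged bits among themselves. In this they can be helped by coded data stored earlier, and by transmissions from nodes that are removed later in the window. We first bound the value of such help.

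\begin{lemma}\label{lem:exchange}
Consider a set $S$ of nodes and $M$ independent uniform bits, each held by exactly $r-1$ nodes of $S$ and wanted by one other node of $S$. Let $X=(X_1,X_2,\dots)$ be a finite sequence of bits. At most $e$ fixed positions of $X$ are arbitrary functions of the $M$ bits. Every other position has a fixed sender in $S$, and is a function of the earlier positions and of the bits held by that sender. If every node can recover the bits it wants from $X$ and the bits it holds, then
\[
H(X)\ge\frac M{r-1}-2\sqrt{Me}.
\]
\end{lemma}

\begin{IEEEproof}
We may assume $e<M$, as the bound is trivial otherwise. Then $q\triangleq|S|\ge r$. For $A\subseteq S$, let $B_A$ be the set of bits whose $r-1$ holders and wanting node all lie in $A$. Let $Y_A$ denote the values of all the other bits, and put $f(A)=H(X|Y_A)$.

Expand $f(A)=\sum_tH(X_t|X_1,\dots,X_{t-1},Y_A)$, and let $f_j(A)$ be the sum of the terms with sender $j$. A node outside $A$ holds no bit of $B_A$, so its terms vanish. Therefore
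\begin{equation}\label{eq:senders}
\sum_{j\in A}f_j(A)\ge(f(A)-e)^+ .
\end{equation}
Fix $j\in A$ and condition also on the bits $C_j$ held by $j$. The terms with sender $j$ vanish and the others do not increase. Further, $X$ and $C_j$ determine the bits of $B_A$ wanted by $j$. Let $w_j(A)$ be their number. These bits are independent of $(Y_A,C_j)$, and together with $(Y_A,C_j)$ they make up $Y_{A\setminus j}$. Hence
\begin{equation}\label{eq:step}
f(A)-f_j(A)\ge H(X|Y_A,C_j)=w_j(A)+f(A\setminus j).
\end{equation}
Let $F_k$ and $M_k$ be the averages of $f(A)$ and $|B_A|$ over the $k$-subsets of $S$. Then $M_k=M\binom kr/\binom qr$, and so $kM_{k-1}=(k-r)M_k$. Sum \eqref{eq:step} over $j\in A$, note that $\sum_jw_j(A)=|B_A|$, use \eqref{eq:senders}, and average over $A$. We obtain
\begin{align}
kF_k&\ge M_k+kF_{k-1},\label{eq:rec1}\\
(k-1)F_k+e&\ge M_k+kF_{k-1}.\label{eq:rec2}
\end{align}
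Inequality \eqref{eq:rec1} says that $F_k-F_{k-1}\ge(M_k-M_{k-1})/r$. As $F_0=M_0=0$, we get $F_k\ge M_k/r$. Now put $G_k=F_k-\frac{M_k}{r-1}-e$. By \eqref{eq:rec2},
\[
(k-1)G_k\ge kF_{k-1}-\frac{(k-r)M_k}{r-1}-ke=kG_{k-1}.
\]
Thus $G_k/k$ is nondecreasing for $k\ge1$. For every $1\le k\le q$ it follows that
\[
H(X)-\frac M{r-1}\ge G_q\ge\frac qkG_k\ge-\frac qk\left(\frac{M_k}{r(r-1)}+e\right)\ge-\frac{(k-1)M}q-\frac{qe}k .
\]
The last step uses $M_k\le M\frac{k(k-1)}{q(q-1)}$ and $r(r-1)(q-1)\ge q$. Taking $k=\max\{1,\lceil q\sqrt{e/M}\rceil\}$ completes the proof.
\end{IEEEproof}

The next lemma holds for every pattern and every state of the database.

\begin{lemma}\label{lem:window}
Consider any scheme, and a window of $m$ consecutive operations which starts from an $(r,\eps)$-balanced database on $K$ nodes and contains $a$ additions and $d$ random removals. Given the history before the window, the expected total load in the window is at least
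\[
\varphi(a,d)-8m\sqrt{\frac mK+\frac{\eps K}m}.
\]
\end{lemma}

\begin{IEEEproof}
Put $u=rN/K$, $\delta=m/K$ and $\gamma=\delta+\eps K/m$. Since $\varphi(a,d)\le m$, we may assume $\gamma\le1/64$. In particular $\delta\le1/2$ and $\eps\le1$. Let $\ell$ be the number of bits broadcast in the window. We first show that
\begin{equation}\label{eq:goal}
\E\ell\ge u\big(\varphi(a,d)-7m\sqrt\gamma\big).
\end{equation}
For this we may assume $\E\ell\le mu$.

Call the $K$ nodes present at the start \emph{old}, and those added in the window \emph{new}. Let $R$ be the set of old nodes removed in the window, and $S$ the set of the other old nodes. Each removal picks a new node with probability at most $a/(K-d)$. Hence
\begin{equation}\label{eq:newhit}
\E(d-|R|)\le\frac{ad}{K-d}\le\delta m .
\end{equation}

\emph{Bits that reach new nodes.} Let $Z$ be the set of bits which have a new node among their holders at the end of the window. At that time there are $K'=K+a-d$ nodes, of which $\nu=a-(d-|R|)$ are new. Each bit outside $Z$ has at least $r$ holders in $S$, so
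\[
r(N-|Z|)\le(K'-\nu)(1+\eps)\frac{rN}{K'} .
\]
Thus $|Z|\ge N(\nu/K'-\eps)$. Using \eqref{eq:newhit} and $K'\le(1+\delta)K$, we get
\begin{equation}\label{eq:Z}
\E|Z|\ge\frac ur\,(a-2\delta m-\eps K).
\end{equation}

\emph{Damaged bits.} Let $P$ be the set of bits which have exactly $r$ holders at the start, exactly one of which lies in $R$. The distribution of $R$ is invariant under permutations of the old nodes. So a given old node lies in $R$ with probability at least $(d-\delta m)/K$, by \eqref{eq:newhit}. Two given old nodes both lie in $R$ with probability at most $d^2/K^2\le\delta m/K$. Hence a given set of $r$ old nodes meets $R$ in exactly one node with probability at least $\frac rK(d-r\delta m)$. At most $\eps rN=\eps Ku$ bits have more than $r$ holders at the start. Therefore
\begin{equation}\label{eq:P}
\E|P|\ge u\,(d-r\delta m-\eps K).
\end{equation}
We also always have $|P|\le d(1+\eps)u\le2mu$.

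\emph{Outside help.} Let $E$ be the concatenation of the strings $E_i$ at the start. Its length is at most $\eps Ku$, because the uncoded copies take up at least $rN$ bits. Let $e$ be the length of $E$ plus the number of bits sent in the window by nodes of $R$. The number of bits that a node sends after operation $t$ is determined by the history up to $t$. Given that history, an old node which is still present is removed later in the window with probability at most $d/(K-d)\le2\delta$. Hence
\begin{equation}\label{eq:e}
\E e\le\eps Ku+2\delta\,\E\ell\le2\gamma mu .
\end{equation}

\emph{Combining the costs.} Fix the removed nodes. This fixes $R,S,Z,P,e,\ell$ and all the senders, while $W$ remains uniform. Let $X$ consist of $E$ followed by all the bits broadcast in the window, and let $B=P\setminus Z$. Let $Y$ denote the values of the bits of $W$ outside $B$.

A new node starts empty, so its storage is always a function of the bits broadcast so far in the window. Thus $X$ determines the bits of $Z$, and these are part of $Y$. It follows that
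\begin{equation}\label{eq:split}
\ell+\eps Ku\ge H(X)=I(X;Y)+H(X|Y)\ge|Z|+H(X|Y).
\end{equation}

Now fix a value of $Y$. Each bit of $B$ has exactly $r-1$ holders in $S$ at the start. As it is not in $Z$, it has at least $r$ holders in $S$ at the end. Declare it to be wanted by one final holder in $S$ which did not hold it at the start. At any time in the window, the storage of a node of $S$ is a function of the bits of $B$ that it held at the start and of the part of $X$ produced so far. Hence so are its transmissions, and it can recover the bits it wants. A bit sent by a new node is a function of the earlier part of $X$, so it may be attributed to any node of $S$. The remaining $e$ positions of $X$ are those of $E$ and those sent by $R$. Lemma \ref{lem:exchange} therefore applies for every value of $Y$, and \eqref{eq:split} gives
\[
\ell+\eps Ku\ge|Z|+\frac{|B|}{r-1}-2\sqrt{|B|\,e}.
\]
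Since $(|P|-|Z|)^+\le|B|\le2mu$, we obtain
\[
\ell+\eps Ku\ge\max\left\{|Z|,\ \frac{r-2}{r-1}|Z|+\frac{|P|}{r-1}\right\}-2\sqrt{2mu\,e}.
\]
Take expectations over the removed nodes. By \eqref{eq:phi}, \eqref{eq:Z} and \eqref{eq:P}, the expectation of the maximum is at least $u\big(\varphi(a,d)-3\delta m-\frac32\eps K\big)$. By Jensen's inequality and \eqref{eq:e}, the expectation of $2\sqrt{2mu\,e}$ is at most $4mu\sqrt\gamma$. Thus $\E\ell\ge u(\varphi(a,d)-3\gamma m-4m\sqrt\gamma)$, which implies \eqref{eq:goal}.

Finally, at least $(1-\delta)K$ nodes are present throughout the window, so the total load is at least $(1-\delta)\ell/u$. The lemma follows from \eqref{eq:goal}, because $\delta\varphi(a,d)\le m\sqrt\gamma$.
\end{IEEEproof}

\begin{IEEEproof}[Lower bound of Theorem \ref{thm:main}]
Divide the alternating pattern into windows of $m=2\lceil\sqrt\eps K/2\rceil$ operations. Each window starts with $K$ nodes. As $\sqrt\eps K\ge1$, we have $\sqrt\eps K\le m\le3\sqrt\eps K$, and so $m/K+\eps K/m\le4\sqrt\eps$. Also $\varphi(m/2,m/2)=m/r$. By Lemma \ref{lem:window}, each window has expected load at least $m(1/r-16\eps^{1/4})$. It contains $m/2$ pairs of operations, so $L^*_{av}\ge2/r-32\eps^{1/4}$. The inequality $L^*_{av}\le L^*_{wc}$ is immediate.
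\end{IEEEproof}

\begin{IEEEproof}[Lower bound of Theorem \ref{thm:mix}]
Cut phase $i$ into successive windows, where a window that starts with $K'$ nodes has length $m=\lceil\sqrt\eps K'\rceil$. Since $K'\le(1+1/c)n_i$, at most $\sqrt\eps\,(1+1/c)n_i$ operations are left over. For large $K$ we have $m/K'+\eps K'/m\le3\sqrt\eps$. By Lemma \ref{lem:window} and \eqref{eq:lip}, each window has expected load at least
\[
m\big(\varphi(p_i,1-p_i)-14\eps^{1/4}\big)-\Delta .
\]
There are at most $n/(\sqrt\eps\,cK)=o(n)$ windows in all, and $\varphi(p_i,1-p_i)\le1$. Summing over the windows gives $L^*_\sigma\ge\Phi(\sigma)-14\eps^{1/4}-(1+1/c)\sqrt\eps-o(1)$, which implies the stated bound.
\end{IEEEproof}

\begin{remark}\label{rem:uncoded}
Suppose that a node can acquire a bit only by hearing it uncoded. Every bit of $P$ gains a holder in the window, so $\ell\ge|P|$. By \eqref{eq:P}, the load per pair of alternating operations is then at least $1-o(1)$ in the limit of Theorem \ref{thm:main}. Copying to a spare node attains this, so coding improves the optimal amortized load by exactly the factor $r/2$ in that limit.
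\end{remark}

\appendices
\section{The Data Exchange Protocol}\label{app:exchange}

We recall the protocol of \cite{JCM,LMYA} in the form used in \cite{KLN}. Let $T$ be a set of $r$ nodes. For each $j\in T$, let $A_j$ be a string of $l$ bits known to all nodes of $T$ other than $j$. Cut $A_j$ into $r-1$ equal pieces $A_{j,i}$, indexed by $i\in T\setminus j$. Node $i$ broadcasts $\bigoplus_{j\in T\setminus i}A_{j,i}$. A node $j\ne i$ knows every term of this sum except $A_{j,i}$, so it recovers that piece, and the $r-1$ sums sent by the other nodes give it all of $A_j$. In total $rl$ bits are delivered and $rl/(r-1)$ bits are broadcast.

\begin{thebibliography}{99}

\bibitem{KLN}
P.~Krishnan, V.~Lalitha, and L.~Natarajan, ``Coded data rebalancing: Fundamental limits and constructions,'' arXiv:2001.04939, 2020.

\bibitem{SK}
K.~V. Sushena Sree and P.~Krishnan, ``Coded data rebalancing for decentralized distributed databases,'' arXiv:2010.11935, 2020.

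\bibitem{VCKK}
A.~Vaishya, A.~Chandramouli, S.~Kale, and P.~Krishnan, ``Coded data rebalancing for distributed data storage systems with cyclic storage,'' arXiv:2205.06257, 2022.

\bibitem{MN}
M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.

\bibitem{JCM}
M.~Ji, G.~Caire, and A.~F. Molisch, ``Fundamental limits of caching in wireless D2D networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~2, 2016.

\bibitem{LMYA}
S.~Li, M.~A. Maddah-Ali, Q.~Yu, and A.~S. Avestimehr, ``A fundamental tradeoff between computation and communication in distributed computing,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~1, 2018.

\bibitem{HM}
R.~J. Honicky and E.~L. Miller, ``Replication under scalable hashing: A family of algorithms for scalable decentralized data distribution,'' in \emph{Proc. IPDPS}, 2004.

\bibitem{TR}
R.~Bhagwan, K.~Tati, Y.-C. Cheng, S.~Savage, and G.~M. Voelker, ``Total Recall: System support for automated availability management,'' in \emph{Proc. NSDI}, 2004.

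\bibitem{KSS}
A.-M. Kermarrec, G.~Straub, and N.~Le~Scouarnec, ``Repairing multiple failures with coordinated and adaptive regenerating codes,'' arXiv:1102.0204, 2011.

\bibitem{KNL}
P.~Krishnan, L.~Natarajan, and V.~Lalitha, ``An umbrella converse for data exchange: Applied to caching, computing, and shuffling,'' arXiv:2010.10459, 2020.

\bibitem{DGWWR}
A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~9, 2010.

\bibitem{Luby}
M.~Luby, ``Repair rate lower bounds for distributed storage,'' arXiv:2002.07904, 2020.

\end{thebibliography}
\end{document}
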